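\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ft}{\mathcal{F}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Asymptotically best constants in the two-sided multivariate Ess\'een inequality for concentration functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a distribution in $\R^d$ with a nonnegative characteristic function~$\widehat F$. Eliseeva's estimates [1] in the multivariate Littlewood--Offord problem rest on a two-sided comparison, up to factors $c^d$, of the concentration function $Q(F,\sqrt d)$ with the integral of $\widehat F$ over the ball of radius~$\sqrt d$. We find both best constants in this comparison up to a factor $1+o(1)$ as $d\to\infty$. More generally, let the product of the two radii be $\kappa d$, with $\kappa$ fixed. After normalization by volumes, the best constant in the upper estimate of $Q$ has a finite limit for $\kappa>2/\pi$ and grows exponentially for $\kappa<2/\pi$. For the lower estimate the transition occurs at $\kappa=\sqrt{2/(\pi e)}$. The limits and the exponents are explicit. Over all choices of radii, the least ratio of the constants in the two-sided comparison is $(c_0+o(1))^d$, where $c_0\approx1.499$.
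\end{abstract}

\section{Introduction}

Let $B(r)$ be the closed Euclidean ball of radius $r$ about the origin of $\R^d$, and let $|B(r)|$ be its volume. For a probability distribution $F$ in $\R^d$ put
$$
Q(F,r)=\sup_{u\in\R^d}F\{u+B(r)\},\qquad \widehat F(t)=\int e^{i\langle t,u\rangle}\,F\{du\}.
$$
The Littlewood--Offord problem asks for bounds on $Q(F_a,r)$, where $F_a$ is the law of $\sum_{k=1}^nX_ka_k$, the $X_k$ are i.i.d.\ random variables and $a_k\in\R^d$. The bounds of Friedland and Sodin [2], Rudelson and Vershynin [3] and Eliseeva [1] pass from concentration functions to integrals of characteristic functions. The argument of [1] also passes back. Each passage is made up to an unspecified factor exponential in $d$. We determine how far this two-way comparison can be improved.

The letter $c$ stands for positive absolute constants, and $C$ for positive constants that may depend on fixed parameters, but not on $d$. Both may change from place to place. The notation $A\ll B$ means $|A|\le cB$, and $A\asymp B$ means $A\ll B\ll A$. Unless stated otherwise, limits and the symbols $o(1)$ and $\sim$ refer to $d\to\infty$. Let $\mathfrak F_d^+$ be the class of distributions in $\R^d$ with $\widehat F\ge0$ everywhere.

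We begin with the comparison used in [1].

\begin{proposition}\label{pE}
For every $F\in\mathfrak F_d^+$,
\begin{equation}\label{two}
c^{-d}\int_{B(\sqrt d)}\widehat F(t)\,dt\le Q(F,\sqrt d)\le c^{d}\int_{B(\sqrt d)}\widehat F(t)\,dt .
\end{equation}
\end{proposition}

The right-hand inequality is the version of Ess\'een's inequality [4] given in~[3]. The left-hand one was added in [1], where it is the source of the simplification of the proofs of [2] and [3]. Estimates with a different dependence on $d$ are due to Zaitsev [5]. The resulting link between weighted sums and infinitely divisible laws was developed in [6] and [7], again with unspecified constants depending on~$d$. Gorbachev and Tikhonov [8] studied a related question, the comparison of integrals of a nonnegative positive definite function over two balls. Their upper and lower bounds differ exponentially.

To state the problem for arbitrary radii, let $rR=\kappa d$. Denote by $U_d(\kappa)$ and $L_d(\kappa)$ the least constants such that, for all $F\in\mathfrak F_d^+$,
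\begin{align}
Q(F,r)&\le U_d(\kappa)\,\frac{|B(r)|}{(2\pi)^d}\int_{B(R)}\widehat F(t)\,dt,\label{U}\\
\frac1{|B(R)|}\int_{B(R)}\widehat F(t)\,dt&\le L_d(\kappa)\,Q(F,r).\label{L}
\end{align}
By scaling they depend on $r$ and $R$ only through $\kappa$. Both are nonincreasing in $\kappa$: increase $R$ in \eqref{U} and $r$ in \eqref{L}. Proposition \ref{pE} concerns $\kappa=1$.

Inequalities of this kind are proved by majorizing the indicator of a ball. Holt and Vaaler [9] treated majorants whose Fourier transforms vanish outside another ball. When $\widehat F\ge0$, a sign condition can take the place of this vanishing. If the first ball shrinks to a point, one arrives at the linear program of Cohn and Elkies [10] for sphere packing. Its value was recently shown by OpenAI [11] to be $\big(\sqrt{e/(2\pi)}+o(1)\big)^d$; see also [12]. The work [11] is the closest to ours in method, and we describe our debt to it below.

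We shall use two classical results. The first is due to Graham and Vaaler [13], the second to Rogers [14].

\begin{proposition}\label{pGV}
Let $T>0$ and $h=2\pi/T$. There is an integrable function $k(v)=\int_{-T}^{T}\widetilde k(t)e^{itv}\,dt$ on $\R$, with $\widetilde k$ bounded, such that
$$
k(v)\ge e^v\,\mathbf 1_{\{v\le0\}}\quad\hbox{for all }v,\qquad \int_{\R}k(v)\,dv=\frac{h}{1-e^{-h}}.
$$
\end{proposition}

\begin{proposition}\label{pR}
For $d\ge9$ and $t>1$, a ball of radius $t$ in $\R^d$ can be covered by at most $c\,d^{5/2}t^d$ balls of radius $1$.
\end{proposition}

Our results are expressed through two functions. For $x>0$ let
$$
E(x)=\frac1\pi\int_0^{\pi/2}\max\Big\{0,\,\log\frac{\theta\cot\theta}{x^2}\Big\}\,d\theta .
$$
This function is continuous, positive for $x<1$, and zero for $x\ge1$. For $x>1$ let
$$
K(x)=\frac{\pi^2/\theta}{1-e^{-\pi^2/\theta}},\qquad\hbox{where $\theta>0$ solves }\ \theta\coth\theta=x^2 .
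$$
The function $K$ decreases continuously from $\infty$ to $1$. Finally, put
$$
\kappa_U=\frac2\pi\approx0.637,\qquad \kappa_L=\sqrt{\frac2{\pi e}}\approx0.484 .
$$

\begin{theorem}\label{th1}
Fix $\kappa>0$. Then $d^{-1}\log U_d(\kappa)\to E(\kappa/\kappa_U)$. If $\kappa>\kappa_U$, then
$$U_d(\kappa)\to K(\kappa/\kappa_U),$$
whereas $U_d(\kappa_U)\to\infty$.
\end{theorem}

\begin{theorem}\label{th2}
Fix $\kappa>0$. Then $d^{-1}\log L_d(\kappa)\to E(\kappa/\kappa_L)$. If $\kappa>\kappa_L$, then
$$L_d(\kappa)\to K(\kappa/\kappa_L),$$
whereas $L_d(\kappa_L)\to\infty$.
\end{theorem}

Take $\kappa=1$ and recall that $|B(\sqrt d)|\sim(2\pi e)^{d/2}/\sqrt{\pi d}$. This gives the asymptotically sharp form of Proposition \ref{pE}.

\begin{corollary}\label{c1}
As $d\to\infty$,
\begin{align*}
\sup_{F\in\mathfrak F_d^+}\frac{Q(F,\sqrt d)}{\int_{B(\sqrt d)}\widehat F(t)\,dt}&\sim \frac{K_1}{\sqrt{\pi d}}\Big(\frac e{2\pi}\Big)^{d/2}, & K_1&=K(\pi/2)\approx4.134,\\
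\inf_{F\in\mathfrak F_d^+}\frac{Q(F,\sqrt d)}{\int_{B(\sqrt d)}\widehat F(t)\,dt}&\sim \frac{\sqrt{\pi d}}{K_2}\Big(\frac 1{2\pi e}\Big)^{d/2}, & K_2&=K\big(\sqrt{\pi e/2}\,\big)\approx2.567 .
\end{align*}
\end{corollary}

Thus the best constants on the two sides of \eqref{two} differ by a factor of order $e^d/d$. For general radii their ratio is
$$
\Delta_d(\kappa)=U_d(\kappa)\,L_d(\kappa)\,(2\pi)^{-d}\,|B(r)|\,|B(R)| .
$$
A better choice of radii reduces this loss, but it remains exponential.

\begin{corollary}\label{c2}
We have
$$
\lim_{d\to\infty}\Big(\inf_{\kappa>0}\Delta_d(\kappa)\Big)^{1/d}=c_0:=\min_{\kappa>0}\ e\kappa\,\exp\big(E(\kappa/\kappa_U)+E(\kappa/\kappa_L)\big).
$$
Numerically, $c_0\approx1.499$, and the minimum is attained at $\kappa\approx0.467$.
\end{corollary}

In the Littlewood--Offord problem $\widehat{F_a}$ need not be nonnegative. However, $|\widehat{F_a}|$ is dominated by the characteristic function of a compound Poisson law, namely by
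\begin{equation}\label{H}
\widehat H(t)=\exp\Big(-\frac12\sum_{k=1}^n\mathbf E\big(1-\cos(\langle t,a_k\rangle(X_1-X_2))\big)\Big).
\end{equation}
The proof of Theorem \ref{th1} covers this situation with the same constant.

\begin{corollary}\label{c3}
Fix $\kappa>2/\pi$ and let $rR=\kappa d$. Uniformly over all distributions $F$ and $H$ in $\R^d$ with $|\widehat F|\le\widehat H$, and in particular for $F=F_a$ with $H$ given by \eqref{H},
$$
Q(F,r)\le\big(K(\kappa/\kappa_U)+o(1)\big)\frac{|B(r)|}{(2\pi)^d}\int_{B(R)}\widehat H(t)\,dt .
$$
\end{corollary}

Optimality always refers to the whole class $\mathfrak F_d^+$, for which \eqref{two} is stated in~[1]. We do not claim that the extremal distributions can be chosen infinitely divisible or of the form $F_a$. At the two critical values of $\kappa$ we show only that the constants tend to infinity subexponentially.

Majorants with bounded spectrum cannot give the first relation of Corollary~\ref{c1}. Indeed, let $\psi\ge\mathbf 1_{B(r)}$ be integrable, with $\widehat\psi$ supported in $B(R)$ and $rR\le d$. We may assume that $\psi$ is radial. Let $j$ be the first positive zero of the Bessel function $J=J_{d/2-1}$. For large $d$ one has $j>d/2$, $j\asymp d$ and $|J'(j)|\asymp d^{-2/3}$. The Bessel quadrature formula [15] for functions of exponential type $2j/r\ge R$ has positive weights, and its first node is $r$. That node alone gives $\int\psi\ge2d\,(jJ'(j))^{-2}|B(r)|\asymp d^{1/3}|B(r)|$.

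We take two ideas from [11]. One is to apply the maximum principle to the Mellin transform in a strip, which reveals the critical radius $\sqrt d/\pi$. The other is to perturb the Mellin transform of a Gaussian and to check signs by the saddle point method. Lemmas \ref{l1} and \ref{l2}(a) and the function $f$ of Lemma \ref{l4} are variants of these arguments; we prove them in the form we need. The constant $h/(1-e^{-h})$ is familiar from the finite form of the Wiener--Ikehara theorem in~[13].

The main additional step is a reduction to Proposition \ref{pGV}. Regard a majorant, near the boundary of its ball, as a function of $v=d\log(\|u\|/r)$. We show that the conditions on its Fourier transform exclude all frequencies in $v$ above an explicit threshold, and that all lower frequencies are available at an exponentially small cost. The first fact yields the examples and the second yields the matching estimates.

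\section{Proofs}

In this section we use the transform $\Ft g(\xi)=\int g(u)e^{-2\pi i\langle u,\xi\rangle}du$, which is an involution on even tempered distributions. Put
$$
B_x=B(x\sqrt d/\pi),\qquad b=\sqrt{\pi/(2e)},\qquad\hbox{so that }\ |B_b|\sim(\pi d)^{-1/2}.
$$
For $x,x'>0$, definitions \eqref{U} and \eqref{L} become
\begin{equation}\label{UL}
\begin{split}
U_d(xx'\kappa_U)&=\sup_{F\in\mathfrak F_d^+}\frac{\sup_uF\{u+B_x\}}{|B_x|\int_{B_{x'}}\Ft F},\\
L_d(x\kappa_L)&=\sup_{F\in\mathfrak F_d^+}\frac{\int_{B_x}\Ft F}{|B_x|\sup_uF\{u+B_b\}} .
\end{split}
\end{equation}

Auxiliary functions on $\R^d$ will be real and radial. We write $y=\log(\pi\|\xi\|/\sqrt d)$, so that $B_x=\{y\le\log x\}$, and we always write $w=\sigma+i\tau$. The profile of $g$ and its Mellin transform are
$$
g^\sharp(y)=d\,|B_1|\,e^{dy}g(\xi),\qquad
\Mt g(w)=\int_{\R^d}g(\xi)e^{-dwy}\,d\xi=\int_{\R}g^\sharp(y)e^{-dwy}\,dy .
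$$
The inversion formula reads
\begin{equation}\label{inv}
g^\sharp(y)=\frac d{2\pi}\int_{\R}\Mt g(w)\,e^{dwy}\,d\tau .
\end{equation}
The Mellin transform of $e^{-\pi\|\xi\|^2}$ is
$$G(w)=(d/\pi)^{dw/2}\,\Gamma\big(d(1-w)/2\big)/\Gamma(d/2).$$
For $0<\sigma<1$ the Fourier transform of $\|\xi\|^{-dw}$ is a multiple of $\|\xi\|^{-d(1-w)}$. Computing the multiple on the Gaussian, we get, for Schwartz functions $g$,
\begin{equation}\label{fe}
\frac{\Mt\Ft g(w)}{G(w)}=\frac{\Mt g(1-w)}{G(1-w)},\qquad 0<\sigma<1 .
\end{equation}

We need three analytic functions:
\begin{align*}
\Psi(w)&=\int_0^\infty\frac{\sinh wu-wu}{u^2(e^u+1)}\,du,&&|\sigma|<1,\\
\Psi_1(w)&=\tfrac12\big((1-w)\log(1-w)+w-w\log(\pi/2)\big),&&\sigma<1,\\
\Theta(w)&=\frac12\int_0^\infty\frac{(1-e^{-wu})(1-e^{-(1-w)u})}{u^2(e^u+1)}\,du,&&-1<\sigma<2 .
\end{align*}
Clearly $\Theta(1-w)=\Theta(w)$, and $0\le\Theta\le1$ on $[0,1]$. In the strip $-1/2\le\sigma\le1$ the derivatives $\Theta''$ and $\Theta'''$ are bounded, so $\Theta(w)\ll1+\tau^2$ there. Expanding $(e^u+1)^{-1}$ in powers of $e^{-u}$ and using Euler's products, we find
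$$
\Psi'(w)=-\frac12\sum_{j\ge1}(-1)^{j-1}\log\Big(1-\frac{w^2}{j^2}\Big)=-\frac12\log\Big(\frac{\pi w}2\cot\frac{\pi w}2\Big).
$$
Since $\Psi'$ increases from $0$ to $\infty$ on $[0,1)$, it follows that
\begin{equation}\label{leg}
E(x)=\max_{0\le\sigma<1}\big(-\sigma\log x-\Psi(\sigma)\big).
\end{equation}
Moreover, $\Psi=\Psi_1+\Theta$. Indeed, $\Psi_1''(w)=\frac12\int_0^\infty e^{(w-1)u}du$, so both sides have second derivative $\int_0^\infty(e^u+1)^{-1}\sinh wu\,du$. Both vanish at $0$, and both have derivative $-\frac12\log(\pi/4)$ at $1/2$. In particular $\Psi(1-)=\frac12\log(2e/\pi)<1$.

Put
$$
\chi(\tau)=-\Psi'(i\tau)=\int_0^\infty\frac{1-\cos\tau u}{u(e^u+1)}\,du=\frac12\log\Big(\frac{\pi\tau}2\coth\frac{\pi\tau}2\Big).
$$
This function is even and increasing in $|\tau|$, and $|\chi'|\le\log2<1$. The definition of $K$ says that
\begin{equation}\label{Kchi}
K(x)=\frac h{1-e^{-h}},\qquad\hbox{where $h>0$ solves }\ \chi(2\pi/h)=\log x .
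\end{equation}
For $0\le\sigma<1$ we have
\begin{equation}\label{re}
\big|\re\Psi(w)+\sigma\chi(\tau)\big|=\Big|\int_0^\infty\frac{(\sinh\sigma u-\sigma u)\cos\tau u}{u^2(e^u+1)}\,du\Big|\le\Psi(\sigma)\le\sigma^3,
\end{equation}
where the last step uses $\sinh\sigma u-\sigma u\le\sigma^3(\sinh u-u)$.

Finally, for $0\le\eps<1$ let
$$
Z_\eps(w)=G(w)\,e^{(1-\eps)d\,\Theta(w)},\qquad \Psi_\eps=\Psi-\eps\Theta=(1-\eps)\Psi+\eps\Psi_1 .
$$
Stirling's formula gives, uniformly for $-1/2\le\sigma<1$,
\begin{equation}\label{st}
Z_\eps(w)=(1-w)^{-1/2}\exp\Big(d\,\Psi_\eps(w)+O\Big(\frac1{d(1-\sigma)}\Big)\Big).
\end{equation}

We first construct the examples. Write $\|g\|_*=\|g\|_1+\|\Ft g\|_1$.

\begin{lemma}\label{l1}
If $g$ is a radial Schwartz function and $0<\sigma\le1-1/d$, then
$$
\Mt g(w)\ll(1-\sigma)^{-1/2}\exp\big(d\,(\Psi(\sigma)-\sigma\chi(\tau))\big)\,\|g\|_* .
$$
\end{lemma}

\emph{Proof.} By \eqref{fe} and the symmetry of $\Theta$,
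$$
\Xi(w):=\frac{\Mt g(w)}{Z_0(w)}=\frac{\Mt\Ft g(1-w)}{Z_0(1-w)},\qquad 0<\sigma<1 .
$$
Use the first quotient for $\sigma\le1/2$ and the second for $\sigma\ge1/2$. They show that $\Xi$ is analytic in the closed strip $0\le\sigma\le1$, and that $\log|\Xi|$ is bounded above there by a quadratic polynomial in $\tau$. By \eqref{re} and \eqref{st}, $|Z_0(i\tau)|\asymp|1+i\tau|^{-1/2}$. Hence $\Xi(w)(1+w)^{-1/2}\ll\|g\|_*$ on both boundary lines. By the Phragm\'en--Lindel\"of principle this holds throughout the strip. It remains to multiply by $(1+w)^{1/2}Z_0(w)$ and to apply \eqref{st} and \eqref{re}. $\square$

\begin{lemma}\label{l2}
The following estimates hold for large $d$, uniformly over radial Schwartz functions $g$.

{\rm(a)} If $0<x<1$ is fixed, then $\int_{B_x}|g|\le Ce^{-dE(x)}\|g\|_*$.

{\rm(b)} Let $x>1$ and $T\in\R$ be fixed, with $\chi(T)>\log x$, and put $v=d\,(y-\log x)$. Then
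$$
\Big|\int_{\R^d}g(\xi)\,e^{-iTv-v^2/(4d)}\,d\xi\Big|\le o(1)\,\|g\|_* .
$$
\end{lemma}

\emph{Proof.} (a) Let $\sigma\in(0,1)$ give the maximum in \eqref{leg}. Since $\chi\ge0$ and $e^{-\chi(\tau)}\ll(1+|\tau|)^{-1/2}$, we have $\int e^{-d\sigma\chi(\tau)}d\tau\ll1$ when $d\sigma\ge4$. Lemma \ref{l1} and \eqref{inv} give $|g^\sharp(y)|\le Cd\,e^{d(\Psi(\sigma)+\sigma y)}\|g\|_*$. Integrate this over $y\le\log x$.

(b) For every real $\sigma$,
$$
e^{-iTv-v^2/(4d)}=\sqrt{d/\pi}\int_\R e^{-wv}e^{d(w-iT)^2}\,d\tau .
$$
For $0<\sigma\le1/2$ the integral in (b) therefore equals
$$\sqrt{d/\pi}\int_\R x^{dw}\,\Mt g(w)\,e^{d(w-iT)^2}d\tau.$$
We apply Lemma \ref{l1}. As $|\chi'|<1$, the coefficient of $d$ in the resulting exponent is
\begin{multline*}
\sigma\log x+\Psi(\sigma)-\sigma\chi(\tau)+\sigma^2-(\tau-T)^2\\
\le-\sigma\big(\chi(T)-\log x\big)+3\sigma^2-\tfrac12(\tau-T)^2 .
\end{multline*}
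For a small fixed $\sigma$ this gives an exponentially small bound. $\square$

\begin{lemma}\label{l3}
Let $q=q^{(d)}\ge-1$ be bounded radial functions such that $|\int qg|\le\eta\|g\|_*$ for all radial Schwartz functions $g$, where $\eta=\eta_d\to0$. Fix $x>0$ and $0<x'<1$, and put $I_d=|B_x|^{-1}\int_{B_x}(1+q)$. Then
$$
L_d(x\kappa_L)\ge(1-o(1))\,I_d,\qquad U_d(xx'\kappa_U)\ge(1-o(1))\,I_d .
$$
\end{lemma}

\emph{Proof.} We identify a density with its measure, and write $\delta_0$ for the unit mass at zero. Suppose that $\mu$ and $\Ft\mu$ are nonzero nonnegative radial measures, each the sum of a multiple of $\delta_0$ and a bounded density. Then $\mu$ may be substituted for $F$ in \eqref{UL}. Indeed, $e^{-s\|u\|^2}\mu\{du\}$ is a multiple of an element of $\mathfrak F_d^+$, because its transform is the convolution of $\Ft\mu$ with a Gaussian density. As $s\downarrow0$, the numerators and denominators in \eqref{UL} converge to those for $\mu$.

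Embed the radial Schwartz functions into the sum of two radial $L^1$ spaces by $g\mapsto(g,\Ft g)$. The Hahn--Banach theorem gives radial functions $q_1,q_2$ with
$$
q=q_1+\Ft q_2,\qquad |q_1|,|q_2|\le\eta .
$$
Put $\mu=(1+\eta)\delta_0+\eta+q_2\ge0$. Then
$$\Ft\mu=\eta\delta_0+1+\eta+q-q_1\ge1+q\ge0,$$
while $\mu\{u+B_b\}\le1+\eta+2\eta|B_b|=1+o(1)$ for all $u$. This proves the first inequality.

For the second we need a Fourier transform that vanishes on $B_{x'}\setminus\{0\}$. Let $\Omega=\R^d\setminus B_{x'}$. Lemma \ref{l2}(a), applied to $\Ft g$, gives $\int_{B_{x'}}|\Ft g|\le\frac14\|g\|_*$ for large $d$. Hence
$$
\|g\|_*\le2\Big(\|g\|_1+\int_\Omega|\Ft g|\Big).
$$
Now use the embedding $g\mapsto(g,\Ft g|_\Omega)$ and apply the Hahn--Banach theorem to the two functionals $\int qg$ and $\int_{B_{x'}}\Ft g$. We obtain new decompositions
$$
q=q_1+\Ft q_2,\quad \Ft\mathbf 1_{B_{x'}}=q_3+\Ft q_4,\qquad |q_1|,|q_2|\le2\eta,\quad |q_3|,|q_4|\le\tfrac12,
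$$
in which $q_2$ and $q_4$ vanish on $B_{x'}$. Observe that $\Ft(\mathbf 1_\Omega+q_4)=\delta_0-q_3$. The measure
$$
\nu=(1+4\eta)\delta_0+q_2+4\eta(\mathbf 1_\Omega+q_4)
$$
is nonnegative, and $\nu\{B_{x'}\}=1+4\eta$. Its transform is
$$
\mu=4\eta\delta_0+1+4\eta+q-q_1-4\eta q_3\ge1+q\ge0 .
$$
Since $\Ft\mu=\nu$ and $\mu\{B_x\}\ge I_d|B_x|$, the second inequality follows. $\square$
\medskip

\emph{Proof of the lower bounds in Theorems\/ $\ref{th1}$ and $\ref{th2}$.} If $x<1$, take $q=d^{-1}e^{dE(x)}\mathbf 1_{B_x}$. By Lemma \ref{l2}(a) it satisfies the hypothesis of Lemma \ref{l3}, and $I_d\ge d^{-1}e^{dE(x)}$.

If $x>1$, fix $T>0$ with $\chi(T)>\log x$. Put $h=2\pi/T$ and fix $0<\beta<h$. Let $\Phi_m(t)=\sum_{|j|<m}(1-|j|/m)e^{ijt}\ge0$ be the Fej\'er kernel, and take
$$
q=\big(\Phi_m(T(v+\beta))-1\big)\,e^{-v^2/(4d)},\qquad v=d\,(y-\log x).
$$
Then $q\ge-1$. For fixed $m$, the hypothesis of Lemma \ref{l3} follows from Lemma~\ref{l2}(b) applied to the frequencies $jT$, $0<|j|<m$. Furthermore,
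$$
I_d=\int_{-\infty}^0(1+q)\,e^v\,dv\ \to\ \int_{-\infty}^0\Phi_m(T(v+\beta))\,e^v\,dv .
$$
As $m\to\infty$, the last integral tends to $h\sum_{j\ge0}e^{-\beta-jh}$. By \eqref{Kchi}, this is arbitrarily close to $K(x)$ for suitable $\beta$ and $T$.

Lemma \ref{l3} now gives the required lower bounds for $L_d(x\kappa_L)$, $x\ne1$. For $U_d(x_0\kappa_U)$, $x_0\neq1$, apply it with $x>x_0$ and $x'=x_0/x$, and let $x\downarrow x_0$. $\square$
\medskip

We turn to the majorants. They are built from the following pair of functions.

\begin{lemma}\label{l4}
Fix $0<\eps\le1/4$ and $0<\sigma_*<1$. Put
$$y_*=-\Psi_\eps'(\sigma_*),\qquad W=\exp\big(d\,(\Psi_\eps(\sigma_*)+\sigma_*y_*)\big).$$
For large $d$ there are continuous integrable radial functions $f=\Ft f$ and $g\ge0$, with $\Ft g$ integrable, that have the following properties.
\begin{enumerate}
\item[\rm(i)] $|f^\sharp(y-z)|\le g^\sharp(y)e^{-d\sigma_*z}$ whenever $z(y-y_*)\le0$.
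\item[\rm(ii)] $|f^\sharp(y_*-z)|\le d\,We^{-d\sigma_*z}$ for all $z$, and $g^\sharp(y)\ge We^{d(y-y_*)}$ for $y\le y_*$.
\item[\rm(iii)] $(\Ft g)^\sharp(y)\le-\sup_{z\ge0}|f^\sharp(y+z)|$ for $y\ge\eps$.
\item[\rm(iv)] $\|g\|_1\le C$, and $|f^\sharp(y)|+|(\Ft g)^\sharp(y)|\le C\sqrt d\,e^{-y}$ for all $y$.
\end{enumerate}
\end{lemma}

\emph{Proof.} \emph{Step 1: definition of $f$.} The integral formulas for $\Psi$ and $\Psi_1''$ give
$$
\Psi_\eps(\sigma)-\re\Psi_\eps(w)=\int_0^\infty\frac{1-\cos\tau u}{u^2}\Big((1-\eps)\frac{\sinh\sigma u}{e^u+1}+\frac\eps2\,e^{-(1-\sigma)u}\Big)du .
$$
Let $S(t)=\int_0^\infty(1-\cos tu)u^{-2}e^{-u}du\asymp\min\{t^2,|t|\}$. The second summand contributes $\frac\eps2(1-\sigma)S(\tau/(1-\sigma))$. The first is nonnegative for $\sigma\ge0$. For $-1/4\le\sigma<0$ we have $|\sinh\sigma u|/(e^u+1)\le2|\sigma|e^{-u/2}$, so its contribution is at most $|\sigma|S(2\tau)$ in absolute value. Consequently there is $\delta\in(0,\eps]$, depending only on $\eps$, such that
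\begin{equation}\label{dec}
\Psi_\eps(\sigma)-\re\Psi_\eps(w)\ge c\,\eps\,(1-\sigma)\,S\Big(\frac\tau{1-\sigma}\Big),\qquad-\delta\le\sigma<1 .
\end{equation}
In the same range,
\begin{equation}\label{der}
c\,\eps\le(1-\sigma)\Psi_\eps''(\sigma)\le\tfrac12,\qquad \Psi_\eps'''(w)\ll(1-\sigma)^{-2}.
\end{equation}
The first inequality follows from \eqref{dec} as $\tau\to0$. The others follow from $\Psi_\eps=\Psi_1+(1-\eps)\Theta$ and $\Theta''(\sigma)<0$.

Thus $Y(\sigma)=-\Psi_\eps'(\sigma)=\frac12\log(1-\sigma)+O(1)$ is strictly decreasing on $[-\delta,1)$. Put $y_0=Y(0)=\frac\eps2\log\frac\pi2$ and $y_1=Y(-\delta)$. Then $0<y_0<y_1\le y_0+\delta/2\le\eps$. Define $f$ by
\begin{equation}\label{fdef}
f^\sharp(y)=\frac d{2\pi}\int_\R Z_\eps(w)\,e^{dwy}\,d\tau .
\end{equation}
By \eqref{st} and \eqref{dec}, the integral converges absolutely and does not depend on $\sigma\in[-\delta,1)$. It is real, since $Z_\eps(\overline w)=\overline{Z_\eps(w)}$. It follows that $f$ is integrable and that $\Mt f=Z_\eps$ for $-\delta<\sigma<1$. In particular $\int f=Z_\eps(0)=1$.

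For a radial Schwartz function $p$, Parseval's identity on the line $\sigma=1/2$ gives $\int fp=(2\pi|B_1|)^{-1}\int Z_\eps(w)\Mt p(1-w)\,d\tau$. By \eqref{fe},
$$Z_\eps(w)\,\Mt\Ft p(1-w)=Z_\eps(1-w)\,\Mt p(w).$$
Hence $\int f\,\Ft p=\int fp$, that is, $\Ft f=f$. In particular $f$ extends continuously to the origin.

\emph{Step 2: the saddle point.} Let $y=Y(\sigma)$ and $N=d\,(1-\sigma)\ge1$. In \eqref{fdef} substitute $\tau=(1-\sigma)t/\sqrt N$, and divide the integrand by its value at $t=0$. By \eqref{st}--\eqref{der}, the quotient is $O(\exp(-c\eps\min\{t^2,|t|\}))$, and it equals
$$
\exp\Big(-\tfrac12(1-\sigma)\Psi_\eps''(\sigma)\,t^2+O\big((1+|t|^3)/\sqrt N\,\big)\Big).
$$
So the integral of its modulus is at most $C$. By dominated convergence, its integral is at least $1$ once $N\ge N_0=N_0(\eps)$. For $-\delta\le\sigma\le1-N_0/d$ we obtain
\begin{align}
f^\sharp(y)&\ge c\sqrt d\,e^{d(\Psi_\eps(\sigma)+\sigma y)}\qquad\hbox{for }y=Y(\sigma),\label{low}\\
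|f^\sharp(y)|&\le C\sqrt d\,e^{d(\Psi_\eps(\sigma)+\sigma y)}\qquad\hbox{for all }y.\label{up}
\end{align}
Since $\Psi_\eps(\sigma)=-\sigma y_0+O(\sigma^2)$ near zero, the choice $\sigma=\pm d^{-1/2}$ gives
\begin{equation}\label{conc}
|f^\sharp(y)|\le C\sqrt d\,e^{-\sqrt d\,|y-y_0|}.
\end{equation}
By strict convexity, $\Psi_\eps(-\delta)-\delta y_1<\Psi_\eps(0)=0$. So the choice $\sigma=-\delta$ gives
\begin{equation}\label{tail}
|f^\sharp(y)|\le o(1)\,e^{-d\delta(y-y_1)}\qquad\hbox{uniformly in }y\in\R.
\end{equation}

It remains to consider $y<Y(1-N_0/d)$, where $\|\xi\|^2\ll N_0$. Let $\omega$ be a coordinate of a uniform random point of the unit sphere. Then
$$
f(\xi)=\Ft f(\xi)=\int_\R f^\sharp(z)\,\mathbf E\cos\big(2e^z\|\xi\|\sqrt d\,\omega\big)\,dz .
$$
The variable $\sqrt d\,\omega$ is asymptotically standard normal. Together with \eqref{conc} and $\int f=1$, this gives $f(\xi)=\exp(-2e^{2y_0}\|\xi\|^2)+o(1)$, uniformly for bounded $\|\xi\|$. So $f\ge1/C$ in the region considered, while $|f|\le\|f\|_1\le C$ everywhere.

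Define a nonincreasing function $s(y)$ as follows. It equals $1$ for $y<Y(1-N_0/d)$, it is the inverse of $Y$ on $[Y(1-N_0/d),y_1]$, and it equals $-\delta$ for $y>y_1$. By \eqref{low}, \eqref{up} and the preceding paragraph, there is $C_1=C_1(\eps)$ such that
\begin{equation}\label{env}
|f^\sharp(y+z)|\le C_1f^\sharp(y)\,e^{d\,s(y)z}\qquad\hbox{for }y\le y_1,\ z\in\R .
\end{equation}
In particular $f^\sharp\ge0$ on $(-\infty,y_1]$.

\emph{Step 3: definition of $g$.} Let $D_zf(\xi)=e^{-dz}f(e^{-z}\xi)$. Since $\Ft D_zf(\xi)=f(e^z\xi)$,
\begin{equation}\label{dil}
(D_zf)^\sharp(y)=f^\sharp(y-z),\qquad(\Ft D_zf)^\sharp(y)=e^{-dz}f^\sharp(y+z).
\end{equation}
Put $f_1=\int_0^\infty e^{-z}D_zf\,dz$, $f_2=\Ft f_1$, and
$$
g=2C_1f+f_1-f_2,\qquad\hbox{so that}\qquad\Ft g=2C_1f+f_2-f_1 .
$$
These functions are continuous, and their $L^1$ norms are at most $C$. We have
\begin{equation}\label{f12}
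f_1^\sharp(y)=e^{-y}\int_{-\infty}^ye^zf^\sharp(z)\,dz,\qquad f_2^\sharp(y)=\int_0^\infty e^{-(d+1)z}f^\sharp(y+z)\,dz .
\end{equation}
With \eqref{conc}, this proves (iv).

For $y\le y_1$, relations \eqref{env} and \eqref{f12} give $f_1^\sharp\ge0$ and $|f_2^\sharp|\le C_1f^\sharp$. Therefore $g^\sharp\ge C_1f^\sharp$ there. For $y\ge y_1$ we have, uniformly, $f_1^\sharp(y)=(e^{y_0}+o(1))e^{-y}$ by \eqref{conc}, and $|f^\sharp(y)|+|f_2^\sharp(y)|=o(1)e^{-y}$ by \eqref{tail}. Since $y_0>0$, for large $d$, all $y\ge y_1$ and all real $z$ we get
$$
g^\sharp(y)\ge e^{-y},\qquad(\Ft g)^\sharp(y)\le-e^{-y},\qquad|f^\sharp(y+z)|\le e^{-y}e^{-d\delta z}.
$$
This proves (iii). Combining the two ranges of $y$, we also obtain
\begin{equation}\label{env2}
|f^\sharp(y+z)|\le g^\sharp(y)\,e^{d\,s(y)z}\qquad\hbox{for all }y,z\in\R .
\end{equation}
Hence $g\ge0$. Since $s$ is nonincreasing and $s(y_*)=\sigma_*$, property (i) follows too. The first part of (ii) follows from \eqref{up}. For the second, note that $f^\sharp(y_*)\ge W$ by \eqref{low}, and apply \eqref{env2} with $z=y_*-y\ge0$ and $s(y)\le1$. $\square$

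\begin{lemma}\label{l5}
Fix $\eta>0$ and $x>0$, $x\ne1$. Put $\Lambda=e^{d(E(x)+\eta)}$ if $x<1$, and $\Lambda=K(x)+\eta$ if $x>1$. For large $d$ there are continuous radial functions $\psi\ge\mathbf 1_{B_x}$ and $\phi\ge0$, with integrable Fourier transforms, such that
\begin{align}
&\textstyle\int(\psi+\phi)\le\Lambda|B_x|,\label{m1}\\
&|\Ft\psi|+\Ft\phi\le0\quad\hbox{for }y\ge\eta,\label{m2}\\
&|(\Ft\psi)^\sharp(y)|\le d^{-5}\Lambda|B_x|\,e^{-y}\quad\hbox{for all }y.\label{m3}
\end{align}
\end{lemma}

\emph{Proof.} Let $x<1$. Apply Lemma \ref{l4} with $\eps<\eta$ and with $\sigma_*$ chosen so that $y_*=\log x$. By \eqref{leg} and $\Theta(\sigma_*)\le1$, we have $W\ge e^{-d(E(x)+\eps)}$. By (ii), $g\ge W/(d|B_x|)$ on $B_x$. In view of (iii) and (iv), we may take $\psi=\phi=d\,|B_x|W^{-1}g$.

Now let $x>1$. We first build a function $p$ that majorizes the indicator except near the origin. We then expand $p$ in dilates of $f$ and keep only the outward dilates.

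By \eqref{Kchi} and Proposition \ref{pGV}, we can choose $T>0$ with $\gamma:=\log x-\chi(T)>0$ and a function $k(v)=\int_{-T}^T\widetilde k(t)e^{itv}dt$, with $\widetilde k$ bounded, such that
$$
\int k\le K(x)+\frac\eta2,\qquad k(v)\ge e^v\mathbf 1_{\{v\le0\}}+\frac\beta{1+v^2}
$$
for some $\beta>0$. To obtain the last term, add a small multiple of the convolution of the Cauchy density with a Fej\'er kernel on $\R$ whose spectrum is $[-T,T]$. Put $A=1+\log x$ and define $p\ge0$ by
$$
p^\sharp(y)=d\,|B_x|\,k(v)\,e^{-v^2/(4Ad)},\qquad v=d\,(y-\log x).
$$
The profile of $\mathbf 1_{B_x}$ is $d\,|B_x|e^v\mathbf 1_{\{v\le0\}}$. For $-Ad\le v\le0$ and large $d$,
$$e^v\big(e^{v^2/(4Ad)}-1\big)\le\frac{v^2e^{3v/4}}{4Ad}\le\frac\beta{1+v^2}.$$
Consequently
\begin{equation}\label{p}
p\ge\mathbf 1_{B_x}\quad\hbox{for }y\ge-1,\qquad\int p\le\big(K(x)+\eta/2\big)|B_x| .
\end{equation}

A Gaussian integration gives
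$$
\Mt p(w)=|B_x|\,x^{-dw}\sqrt{4\pi Ad}\int_{-T}^T\widetilde k(t)\,e^{Ad(w-it)^2}dt .
$$
Let $\zeta=\max\{0,|\tau|-T\}$. Then $\chi(\tau)\le\chi(T)+\zeta$, and $\re(w-it)^2\le\sigma^2-\zeta^2$ for $|t|\le T$. By \eqref{re} and \eqref{st}, for $0\le\sigma\le1/2$,
$$
\big|\Mt p(w)/Z_\eps(w)\big|\le C\sqrt d\,|B_x|\,|1-w|^{1/2}e^{dV},
$$
where
\begin{align*}
V&=-\sigma\gamma+\sigma\zeta+\sigma^3+A(\sigma^2-\zeta^2)+c\eps(1+\tau^2)\\
&\le-\sigma\gamma+(A+2)\sigma^2-\tfrac34\zeta^2+c\eps(1+T^2+\zeta^2).
\end{align*}
Choose $0<\sigma_0\le1/6$ with $3(A+2)\sigma_0\le\gamma/2$. Then choose $0<\eps\le\min\{\eta,\log x,1/4\}$ so small that
$$V\le-\sigma_0\gamma/4-\zeta^2/2\qquad\hbox{for }\sigma_0\le\sigma\le3\sigma_0.$$
Take $f$ and $g$ from Lemma \ref{l4} with this $\eps$ and with $\sigma_*=2\sigma_0$. By \eqref{der}, $-1\le y_*\le\eps\le\log x$.

The real function
$$
m(z)=\frac d{2\pi}\int_\R\frac{\Mt p(w)}{Z_\eps(w)}\,e^{dwz}\,d\tau
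$$
does not depend on $\sigma\in[\sigma_0,3\sigma_0]$. Using $\sigma=\sigma_0$ for $z\ge0$ and $\sigma=3\sigma_0$ for $z<0$, we find that, for large $d$,
\begin{equation}\label{lam}
\lambda:=\int_\R|m(z)|\,e^{-d\sigma_*z}\,dz\le|B_x|\,e^{-d\sigma_0\gamma/5}.
\end{equation}
Recall that $\Mt f=Z_\eps$. Comparing transforms on the line $\sigma=\sigma_*$ shows that $p^\sharp(y)=\int_\R m(z)f^\sharp(y-z)\,dz$. Put
$$
p_+=\int_0^\infty m(z)\,D_zf\,dz .
$$
By \eqref{dil} and \eqref{lam}, the integral $\int_0^\infty m(z)\Ft D_zf\,dz$ converges in $L^1$, and $p_+$ is its Fourier transform. Hence $p_+$ is continuous, $\Ft p_+$ is integrable, and
\begin{equation}\label{Fp}
|(\Ft p_+)^\sharp(y)|\le\lambda\sup_{z\ge0}|f^\sharp(y+z)| .
\end{equation}
Property (i), used with $z\ge0$ and with $z\le0$ respectively, gives
\begin{equation}\label{split}
|p_+|\le\lambda g\quad\hbox{for }y\le y_*,\qquad|p-p_+|\le\lambda g\quad\hbox{for }y\ge y_* .
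\end{equation}
By \eqref{p} and the first part of (ii), $d\,|B_1|e^{dy_*}\le p^\sharp(y_*)\le\lambda\,d\,W$. The second part of (ii) now shows that $d\,\lambda g\ge1$ for $y\le y_*$.

We set
$$\psi=p_++2d\,\lambda g,\qquad\phi=3d\,\lambda g.$$
By \eqref{split}, $\psi\ge d\,\lambda g\ge1$ for $y\le y_*$, and $\psi\ge p$ for $y\ge y_*$. So $\psi\ge\mathbf 1_{B_x}$ by \eqref{p}. Also $\psi\le p+3d\,\lambda g$, so \eqref{m1} follows from \eqref{p}, \eqref{lam} and (iv). Inequality \eqref{m2} follows from \eqref{Fp} and (iii). Inequality \eqref{m3} follows from \eqref{Fp}, \eqref{lam} and (iv). $\square$
\medskip

\emph{Proof of the upper bound in Theorem\/ $\ref{th1}$ and of Corollary\/ $\ref{c3}$.} Let $F$ and $H$ be distributions with $|\Ft F|\le\Ft H$. For Theorem \ref{th1} take $H=F$. With $\psi$ and $\phi$ from Lemma \ref{l5}, Fourier inversion gives, for every $u$,
\begin{align*}
F\{u+B_x\}&\le\int\psi(\xi-u)\,F\{d\xi\}+\int\phi(\xi)\,H\{d\xi\}\\
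&\le\int\big(|\Ft\psi|+\Ft\phi\big)\,\Ft H\le\Lambda|B_x|\int_{B_{e^\eta}}\Ft H .
\end{align*}
In the last step we used \eqref{m2} outside $B_{e^\eta}$ and \eqref{m1} inside it. By \eqref{UL}, $U_d(xe^\eta\kappa_U)\le\Lambda$ for large $d$, and the same constant serves for the pair $F,H$. Given $\kappa\ne\kappa_U$, take $x=e^{-\eta}\kappa/\kappa_U$. Let $d\to\infty$ and then $\eta\downarrow0$. $\square$
\medskip

\emph{Proof of the upper bound in Theorem\/ $\ref{th2}$.} Let $F\in\mathfrak F_d^+$ and $Q=\sup_uF\{u+B_b\}$. With $\psi$ from Lemma \ref{l5},
$$
\int_{B_x}\Ft F\le\int\psi\,\Ft F=\int\Ft\psi(u)\,F\{du\}.
$$
By \eqref{m1}, the ball $B_b$ contributes at most $\Lambda|B_x|Q$ to the last integral. Divide its complement into the shells $B_{be^{(j+1)/d}}\setminus B_{be^{j/d}}$, $j\ge0$. By Proposition \ref{pR}, the $F$-measure of the $j$-th shell is $O(d^{5/2}e^jQ)$. By \eqref{m3}, on this shell
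$$
\Ft\psi\ll d^{-6}\Lambda|B_x|\,|B_b|^{-1}e^{-j-j/d}.
$$
Since $|B_b|^{-1}\ll\sqrt d$ and $\sum_je^{-j/d}\ll d$, the shells together contribute $O(d^{-2}\Lambda|B_x|Q)$. Thus $L_d(x\kappa_L)\le(1+o(1))\Lambda$ for $x\ne1$. Let $d\to\infty$ and then $\eta\downarrow0$. $\square$
\medskip

This proves both theorems away from the critical values. The assertions at $\kappa_U$ and $\kappa_L$ follow from monotonicity in $\kappa$, because $E(x)\to0$ as $x\uparrow1$ and $K(x)\to\infty$ as $x\downarrow1$.
\medskip

\emph{Proof of Corollary\/ $\ref{c2}$.} Write $(2\pi)^{-d}|B(r)|\,|B(R)|=v_d\kappa^d$, where $v_d\sim e^d/(\pi d)$. Testing \eqref{U} and \eqref{L} on $\delta_0$ and on Gaussian laws with variance tending to infinity shows that both $U_d(\kappa)$ and $L_d(\kappa)$ are at least $\max\{1,(v_d\kappa^d)^{-1}\}$. Hence
$$\Delta_d(\kappa)\ge\max\{v_d\kappa^d,(v_d\kappa^d)^{-1}\}.$$
Since $\Delta_d(1)^{1/d}\to e$, for large $d$ the infimum may be restricted to a fixed compact subset of $(0,\infty)$. The functions $d^{-1}\log U_d$ and $d^{-1}\log L_d$ are monotone and have continuous limits, so they converge uniformly on that set. This gives the formula for $c_0$.

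By \eqref{leg}, the logarithm of the function being minimized is convex in $\log\kappa$. For $\kappa<\kappa_L$ its derivative in $\log\kappa$ is $1-\frac2\pi(\theta_U+\theta_L)$, where $\theta_U,\theta_L\in(0,\pi/2)$ are given by
$$\theta_U\cot\theta_U=(\kappa/\kappa_U)^2,\qquad\theta_L\cot\theta_L=(\kappa/\kappa_L)^2.$$
So the minimum is determined by $\theta_U+\theta_L=\pi/2$. Solving numerically gives $\theta_U\approx1.124$, $\kappa\approx0.467$ and $\log c_0\approx0.405$. $\square$

\bigskip
\begin{center} References \end{center}
\small

\begin{enumerate}
\setlength{\itemsep}{0pt}

\item
Eliseeva Yu. S., \textit{Multivariate estimates for the concentration functions of weighted sums of independent identically distributed random variables.} Zap. Nauchn. Sem. POMI \textbf{412} (2013), 121--137.

\item
Friedland O., Sodin S., \textit{Bounds on the concentration function in terms of Diophantine approximation.} C. R. Math. Acad. Sci. Paris \textbf{345} (2007), 513--518.

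\item
Rudelson M., Vershynin R., \textit{The smallest singular value of a random rectangular matrix.} Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\item
Ess\'een C.-G., \textit{On the Kolmogorov--Rogozin inequality for the concentration function.} Z. Wahrscheinlichkeitstheor. verw. Geb. \textbf{5} (1966), 210--216.

\item
Zaitsev A. Yu., \textit{On the multidimensional generalization of the method of triangular functions.} Zap. Nauchn. Sem. LOMI \textbf{158} (1987), 81--104.

\item
Eliseeva Yu. S., Zaitsev A. Yu., \textit{On the Littlewood--Offord problem.} arXiv:1411.6872.

\item
G\"otze F., Zaitsev A. Yu., \textit{A new bound in the Littlewood--Offord problem.} arXiv:2112.12574.

\item
Gorbachev D., Tikhonov S., \textit{Doubling condition at the origin for non-negative positive definite functions.} arXiv:1612.08637.

\item
Holt J. J., Vaaler J. D., \textit{The Beurling--Selberg extremal functions for a ball in Euclidean space.} Duke Math. J. \textbf{83} (1996), 203--248.

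\item
Cohn H., Elkies N., \textit{New upper bounds on sphere packings I.} Ann. Math. \textbf{157} (2003), 689--714.

\item
OpenAI, \textit{Ten advances in mathematics and theoretical computer science,} chapter on high-dimensional sphere packing. Preprint (2026).

\item
Edwin R., \textit{Fourier inequalities and sign uncertainty II.} arXiv:2611.08224.

\item
Graham S. W., Vaaler J. D., \textit{A class of extremal functions for the Fourier transform.} Trans. Amer. Math. Soc. \textbf{265} (1981), 283--302.

\item
Rogers C. A., \textit{Covering a sphere with spheres.} Mathematika \textbf{10} (1963), 157--164.

\item
Grozev G. R., Rahman Q. I., \textit{A quadrature formula involving zeros of Bessel functions as nodes.} Math. Comp. \textbf{64} (1995), 715--725.

\end{enumerate}
\end{document}
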